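# Equivalence of State Machines with Equality Tests using Small Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Symbolic Mealy machine stores data values, passes them as message parameters, and compares them for equality. Berg, Jonsson, and Raffelt showed that two such machines are equivalent on every domain if they are equivalent on one domain with more than $m+\max(n,m)$ values. Here $m$ bounds the number of variables in a location and $n$ the number of parameters in an input. We give a short proof of this theorem directly from the definitions, by swapping two data values in a minimal counterexample. The proof also gives a stronger result: any domain with more than $m+n$ values suffices. This bound is optimal when $1\le n\le m$.

## 1 Introduction

Regular inference [1] builds a finite automaton from the responses of a system to selected inputs. Protocol entities that handle addresses or identifiers fall outside this setting, since their messages carry values from an unbounded domain. Berg, Jonsson, and Raffelt [2] model such entities as *Symbolic Mealy machines*. They learn the behavior on a small domain and then fold the resulting finite machine into symbolic form.

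The main theorem behind this approach [2, Theorem 2] says that a small domain determines the behavior on all domains. Suppose that two machines have at most $m$ variables in each location and at most $n$ parameters in each input. If they are equivalent on a domain with more than $m+\max(n,m)$ values, then they are equivalent on every domain.

The difficulty is that the two machines may store different values, so one joint step can involve $2m+n$ values. The proof in [2] deals with this in three stages. A lemma establishes that the minimized finite machine has enough *fresh* values. These are used to identify the values that each state must remember. Finally, runs are translated to the small domain by a sequence of renamings, one for each position.

In this paper, we prove the theorem without minimizing the machines, determining what they remember, or translating runs. If two states and the next input involve too many values, we overwrite one stored value by a value from that input. This gives a third state, and a string that separates the first two states also separates the third from one of them. Both new comparisons involve fewer values. The argument needs only a domain of size $m+n+1$.

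**Organization.** Sections 2 and 3 define the models. Section 4 contains the whole proof of the main theorem. The next two sections are supplements: Section 5 applies the theorem to recover a symbolic machine from a finite instance, and Section 6 determines the optimal domain size. Section 7 concludes.

**Related Work.** Reductions to finite data domains go back to work on data-independent programs [3, 4]. Automata that store values and test them for equality were introduced by Kaminski and Francez [5]. For a deterministic subclass, Sakamoto [6] reduced equivalence to equivalence over a finite alphabet.

The usual way to compare two states is to reserve room for the contents of both, and to reuse all other values. In this way Murawski, Ramsay, and Tzevelekos [7] simulate bisimulation games for fresh-register automata with $m$ registers using $2m+2$ values, and Quaas and Shirmohammadi [8] synchronize deterministic register automata using $2m+1$ values. For Symbolic Mealy machines this method gives the bound $2m+n$, which does not imply the theorem of [2] when $m,n\ge2$.

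The ingredients of our proof are familiar. Testing whether a value matters by exchanging it for an unused one underlies the fresh values of [2], the memorable values of Benedikt, Ley, and Puppis [9], and supports in nominal sets [10]. The use of transitivity in equivalence checking goes back to Hopcroft and Karp [11], and it is combined with permutations in [7]. Our contribution is to take the replacement value from the next input, which makes a direct induction possible. We are not aware of an earlier proof of the bound $m+n+1$. The construction in Section 5 is a finite-domain version of the representation of automata by orbits and supports due to Bojańczyk, Klin, and Lasota [12].

## 2 Mealy Machines

A *Mealy machine* consists of input symbols, output symbols, a set of states with an initial state $q_0$, and total functions $\delta$ and $\lambda$. On input $a$ in state $q$, it outputs $\lambda(q,a)$ and moves to $\delta(q,a)$. For an input string $u$, we write $\delta(q,u)$ for the state reached and $\lambda(q,u)$ for the string of outputs.

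A string $u$ *separates* states $s$ and $t$ if $\lambda(s,u)\ne\lambda(t,u)$. The states may belong to the same machine or to different machines. Two machines are *equivalent* if no string separates their initial states.

## 3 Symbolic Mealy Machines

In this section, we recall the model of [2]. Let $I$ and $O$ be finite sets of input and output *actions*, each with an arity. A *symbol over* a domain $\mathcal D$ is a term $\alpha(d_1,\dots,d_k)$, where $\alpha$ is an action of arity $k$ and $d_1,\dots,d_k\in\mathcal D$.

**Definition 1 (Symbolic Mealy machine).** A Symbolic Mealy machine $\mathcal{SM}=(I,O,L,l_0,\longrightarrow)$ has a finite set $L$ of *locations*. A location of arity $k$ has variables $v_1,\dots,v_k$, and the initial location $l_0$ has arity $0$. There are finitely many transitions

$$l\xrightarrow{\ \alpha(\bar p);\,g\,/\,\bar v:=\bar y;\,\beta(\bar z)\ }l',$$

where

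- $\alpha\in I$ has formal parameters $\bar p$, $\beta\in O$, and $\bar v$ lists the variables of $l'$,
- the *guard* $g$ is a conjunction of equalities and inequalities ($\neq$) among the variables of $l$ and the parameters $\bar p$, and
- each entry of $\bar y$ and $\bar z$ is a variable of $l$ or a parameter in $\bar p$. □

A *state* over $\mathcal D$ is a pair $\langle l,\bar d\rangle$, where $\bar d$ gives values in $\mathcal D$ to the variables of $l$. An input $\alpha(\bar e)$ enables an $\alpha$-transition from $l$ if the guard holds for $\bar d$ and $\bar e$. The machine then evaluates $\bar y$ and $\bar z$, outputs $\beta(\bar z)$, and enters $l'$ with values $\bar y$.

As in [2], each input must enable exactly one transition in each reachable state. The reachable states thus form a Mealy machine $\mathcal{SM}_{\mathcal D}$. The run on a string does not depend on the surrounding domain, so equivalence on a domain implies equivalence on its subsets.

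**Example.** Let one machine store its latest input value and report whether the next value repeats it. Let a second machine store its first input value, compare every input with that value, and report a repetition when two consecutive comparisons have the same result. The machines are equivalent on a domain of size two, although they may store different values. They respond differently to $\alpha(1)\,\alpha(2)\,\alpha(3)$.

We write $\mathit{Val}(x,y,\dots)$ for the set of data values occurring in the states or symbols $x,y,\dots$. Only two properties of the model will be needed. First, a transition can only copy values:

$$\mathit{Val}\big(\delta(s,a),\lambda(s,a)\big)\subseteq \mathit{Val}(s,a). \tag{1}$$

Second, let a permutation $\pi$ of $\mathcal D$ act on states and strings by renaming their values. It preserves the truth of guards, commutes with copying, and fixes the initial state. Hence it maps reachable states to reachable states, and

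$$\delta(\pi s,\pi u)=\pi\,\delta(s,u),\qquad \lambda(\pi s,\pi u)=\pi\,\lambda(s,u). \tag{2}$$

We write $(c\;d)$ for the permutation that swaps $c$ and $d$.

## 4 Equivalence of Symbolic Mealy Machines

In this section, we prove the main theorem. Since $m+\max(n,m)\ge m+n$, the following statement contains Theorem 2 of [2].

**Theorem 1.** *Let $\mathcal{SM}$ and $\mathcal{SM}'$ be Symbolic Mealy machines over the same actions, whose locations have arity at most $m$ and whose input actions have arity at most $n$. If $\mathcal{SM}_{\mathcal E}$ and $\mathcal{SM}'_{\mathcal E}$ are equivalent for some domain with $|\mathcal E|>m+n$, then $\mathcal{SM}_{\mathcal D}$ and $\mathcal{SM}'_{\mathcal D}$ are equivalent for every domain $\mathcal D$.*

*Proof.* By shrinking $\mathcal E$ and enlarging $\mathcal D$, we may assume that $\mathcal E$ is a finite subset of $\mathcal D$. Each state below may belong to either $\mathcal{SM}_{\mathcal D}$ or $\mathcal{SM}'_{\mathcal D}$. Write $s\approx t$ if no string over $\mathcal E$ separates $s$ and $t$. This is an equivalence relation.

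A *witness* is a triple $(s,t,aw)$, where $aw$ is an input string over $\mathcal D$ with first symbol $a$, such that

$$\mathit{Val}(s,t)\subsetneq\mathcal E,\qquad s\approx t,\qquad aw\text{ separates }s\text{ and }t.$$

If the theorem fails, the two initial states and a separating string form a witness. Choose a witness with $w$ as short as possible and, subject to this, with $U=\mathit{Val}(s,t,a)$ of least size.

By (2), we may rename $aw$ by any permutation that fixes each value in $\mathit{Val}(s,t)$. Since $\mathit{Val}(s,t)\subseteq\mathcal E$, such a permutation can map $U$ into $\mathcal E$ if $|U|<|\mathcal E|$, and onto a superset of $\mathcal E$ otherwise. This leaves two cases.

*Case 1: $U\subsetneq\mathcal E$.* Then $a$ is a symbol over $\mathcal E$, so $\lambda(s,a)=\lambda(t,a)$ and $\delta(s,a)\approx\delta(t,a)$. Hence $w$ separates these two successors, whose values lie in $U$ by (1). This gives a shorter witness, a contradiction.

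*Case 2: $\mathcal E\subseteq U$.* Choose

$$c\in\mathcal E\setminus\mathit{Val}(s,t),\qquad d\in\mathcal E\setminus\mathit{Val}(t,a).$$

The first choice is possible by the definition of a witness, and the second because $|\mathcal E|>m+n$. Both values lie in $U$, so $c$ occurs in $a$ and $d$ occurs in $s$.

Let $r=(c\;d)\,s$, which is $s$ with $d$ overwritten by $c$. The swap preserves $\mathcal E$ and fixes $t$, so by (2) it turns $s\approx t$ into $r\approx t$. Thus $s\approx r\approx t$, and all three states store only values from $\mathcal E$. Since $c$ occurs in $a$,

$$\mathit{Val}(s,r,a)=\mathit{Val}(s,a),\qquad \mathit{Val}(r,t,a)=U\setminus\{d\}. \tag{3}$$

Each of these subsets of $U$ omits a value of $\mathcal E$, the first because it has at most $m+n$ elements. As $aw$ separates $s$ from $t$, it separates $s$ from $r$ or $r$ from $t$. So $(s,r,aw)$ or $(r,t,aw)$ is a witness with the same string and a smaller set $U$, a contradiction. □

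## 5 Recovering Symbolic Mealy Machines from Mealy Machines

In [2], the main theorem is combined with a check that folding preserves behavior on the small domain [2, Theorem 1]. The conclusion is that the folded machine is correct on every domain. For completeness, we derive this conclusion for a folding that uses orbits in place of partition refinement.

Let $\mathcal{SM}$ have arities bounded by $m$ and $n$ as above, and let $\mathcal E$ be finite with $|\mathcal E|>m+\max(n,m)$. Let $\mathcal M$ be the minimized machine of $\mathcal{SM}_{\mathcal E}$, whose states are the $\approx$-classes of states of $\mathcal{SM}_{\mathcal E}$. Permutations of $\mathcal E$ act on these classes and still satisfy (2). The action can be computed from $\mathcal M$, since $\pi\,\delta(q_0,u)=\delta(q_0,\pi u)$. We construct a Symbolic Mealy machine $\mathcal H$ in two steps.

**Step One.** For a state $q$ of $\mathcal M$, put $V(q)=\bigcap_{s\in q}\mathit{Val}(s)$. Then $|V(q)|\le m$, $V(q_0)=\emptyset$, and $V(\pi q)=\pi V(q)$. Applying (1) to every $s\in q$ gives

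$$V(\delta(q,a))\cup\mathit{Val}(\lambda(q,a))\subseteq V(q)\cup\mathit{Val}(a). \tag{4}$$

**Lemma 1.** *A permutation of $\mathcal E$ that fixes each value in $V(q)$ fixes $q$. Moreover, $V(q)$ can be computed from $\mathcal M$.*

*Proof.* For the first claim, it suffices to consider a swap of $d,e\notin V(q)$. Take $s,t\in q$ with $d\notin\mathit{Val}(s)$ and $e\notin\mathit{Val}(t)$. Since $|\mathcal E|>2m$, there is a $c\in\mathcal E\setminus\mathit{Val}(s,t)$. The swap $(c\;d)$ fixes $s$ and the swap $(c\;e)$ fixes $t$, so both fix $q$. The group they generate contains $(d\;e)$.

On the other hand, if $d\in V(q)$ and $(d\;e)$ fixes $q$, then it preserves $V(q)$, so $e\in V(q)$. Since $|V(q)|<|\mathcal E|/2$, a value $d$ lies in $V(q)$ exactly when $(d\;e)$ fixes $q$ for fewer than half of all $e\in\mathcal E$. □

**Step Two.** Consider the pairs $(q,\bar d)$ in which $\bar d$ lists $V(q)$ without repetition. The locations of $\mathcal H$ are the orbits of these pairs under permutations of $\mathcal E$. The arity of an orbit is the length of $\bar d$, and the initial location is the orbit of $q_0$ paired with the empty list.

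For each location, fix a representative $(q,\bar d)$. Consider each input action $\alpha$ and each complete pattern $g$ of equalities and inequalities among the variables and the parameters of $\alpha$ that is satisfiable with the variables pairwise distinct.

- Choose an $\alpha$-symbol $a$ over $\mathcal E$ that satisfies $g$ together with $\bar d$. This is possible since $|\mathcal E|\ge m+n$.
- Choose a list $\bar d'$ of $V(\delta(q,a))$ without repetition.
- Add an $\alpha$-transition with guard $g$ to the orbit of $(\delta(q,a),\bar d')$. Its assignment and output express $\bar d'$ and $\lambda(q,a)$ by variables and parameters, as (4) permits.

On every domain, these transitions keep the variables pairwise distinct. Hence each input enables exactly one transition in each reachable state.

**Theorem 2.** *The machine $\mathcal H$, which is computed from $\mathcal M$ alone, is equivalent to $\mathcal{SM}$ on every domain.*

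*Proof.* As in the proof of [2, Theorem 1], relate a state $\langle l,\bar e\rangle$ of $\mathcal H_{\mathcal E}$ to a state $r$ of $\mathcal M$ when $(r,\bar e)\in l$. The initial states are related.

Consider related states and an input $b$ over $\mathcal E$. Write $(r,\bar e)=\pi(q,\bar d)$, where $(q,\bar d)$ represents $l$, and let $a$ be the symbol chosen for the enabled transition. Since $(\bar d,a)$ and $(\bar e,b)$ have the same equality pattern, some permutation $\sigma$ of $\mathcal E$ maps the former to the latter. It agrees with $\pi$ on $V(q)$, so $\sigma q=r$ by Lemma 1. By (2), both machines output $\sigma\lambda(q,a)$, and their successors are related through the pair $\sigma(\delta(q,a),\bar d')$.

Thus $\mathcal H_{\mathcal E}$ is equivalent to $\mathcal M$, and hence to $\mathcal{SM}_{\mathcal E}$. The locations of $\mathcal H$ have arity at most $m$, so Theorem 1 applies. □

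## 6 Optimality and Complexity

The proof of Theorem 1 also yields the exact number of values needed.

**Theorem 3.** *Let $n\ge1$. The least size of $\mathcal E$ for which equivalence on $\mathcal E$ implies equivalence on every domain, for all machines with arities bounded by $m$ and $n$, is $m+n+1$ if $n\le m$, and $m+n$ if $n>m$.*

*Proof.* Theorem 1 gives the upper bound for $n\le m$. For $n>m$, repeat its proof with $|\mathcal E|=m+n$. Since $2m<|\mathcal E|$, every inclusion $\mathit{Val}(s,t)\subseteq\mathcal E$ is automatically proper. Use the cases $U\subseteq\mathcal E$ and $\mathcal E\subsetneq U$. The first is handled as before. In the second, $|U|>m+n$, so we can choose $d\in U\setminus\mathit{Val}(t,a)$, and then $d\in\mathit{Val}(s)\subseteq\mathcal E$. Both sets in (3) are again smaller than $U$, which gives the same contradiction.

For the lower bounds, take input actions $\alpha$ of arity $1$ and $\alpha'$ of arity $n$, and outputs *yes* and *no*. Consider machines that expect the prefix

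$$\alpha(d_1)\cdots\alpha(d_m)\;\alpha'(e_1,\dots,e_n).$$

They store the $d_i$ and check that all $m+n$ values are distinct. Any other input leads to a sink, and every output not specified below is *no*.

A machine that outputs *yes* on completing this prefix agrees with the constant-*no* machine on domains with fewer than $m+n$ values, but not on larger ones. So $m+n$ values are always necessary.

If $n\le m$, consider two machines that read one more symbol $\alpha(c)$ after the prefix. The first keeps $d_1,\dots,d_m$ and outputs *yes* when $c\in\{d_1,\dots,d_n\}$. The second overwrites $d_1,\dots,d_n$ by $e_1,\dots,e_n$ and outputs *yes* when $c$ differs from all its stored values. They agree on domains with at most $m+n$ values, and any $c$ outside the prefix distinguishes them. □

By Theorem 1, equivalence can be checked on finite instances with at most $\sum_{l\in L}(m+n+1)^{\mathit{arity}(l)}$ states and $\sum_{\alpha\in I}(m+n+1)^{\mathit{arity}(\alpha)}$ input symbols. For inputs with one parameter and $m\ge 1$, the domain has $m+2$ values, compared with $2m+1$ in [2].

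## 7 Conclusions and Future Work

We have proved the small-domain theorem of Berg, Jonsson, and Raffelt by one swap in a minimal counterexample, and lowered its bound from $m+\max(n,m)+1$ to $m+n+1$. Apart from the arity bounds, the proof uses only that machines copy values and commute with permutations.

The construction in Section 5 still uses more than $2m$ values to recognize what a state stores. An efficient folding procedure for domains of the optimal size would carry the improvement over to the learning algorithm. Another question is whether a similar argument works for ordered domains, where swaps do not preserve guards.
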